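# Overtourism as a refuge from model uncertainty in a mean field Jacobi game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mean field Jacobi model of tourism of Yoshioka (2024), an adversary distorts the noise, and the noise vanishes at the overtourism state. We show that agents who fear misspecification can use this state as a refuge. We treat the discounted game with $c\sigma^2<\eta$, where $c$ is the price of control, $\sigma$ the volatility, and $\eta$ the entropy weight. For every continuous utility, the limiting worst-case drift at the overtourism boundary is either at most $-\kappa$ or exactly $\kappa$, where $\kappa=b\sigma\sqrt{c/\eta}$ and $b$ is the reversion rate. For concave quadratic utilities, we determine exactly when the known closed form is the value function, and we characterize the stationary equilibria. Some of them mix a beta distribution with an atom at the boundary. For an increasing linear utility and a strictly increasing tariff, the equilibrium is unique, and stronger uncertainty aversion lowers the overtourism threshold, whereas the closed form predicts that it raises it. For concave quadratic utilities at a fixed price with $2\kappa>\sigma^2$, we also find a sharp power law for the mean time to overtourism just beyond the threshold.

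**Statements and Declarations**

**Data availability statement:** No data or simulations are used.

## 1. Introduction

### 1.1 Problem background

A destination can be damaged by its own popularity, and a basic task of tourism modeling is to predict when this happens. Yoshioka (2024) described the travel demand of an agent by a Jacobi diffusion on $[0,1]$, with the endpoint $1$ representing overtourism. Agents interact through a tariff that depends on the mean demand, which gives a mean field game (Lasry and Lions, 2007). Each agent also guards against an adversarial distortion of the noise (Hansen and Sargent, 2001). For quadratic utility, the Hamilton–Jacobi–Bellman (HJB) equation has a quadratic solution. In the linear case, this solution predicts that fear of misspecification reduces demand and makes overtourism harder to reach.

Later studies examined boundary hitting under an unsteady source rate (Yoshioka, 2025; Yoshioka, 2026), without an adversary. Yoshioka and Tsujimura (2020) treated robust control of bounded diffusions with bounded distortions and constant entropy weights. Delarue and Lavigne (2026) studied entropy-penalized mean field games in a general setting. Porretta and Ricciardi (2019, 2023) studied second-order mean field games confined to a domain, with equilibria described by densities. Atoms occur in the network games of Berry and Camilli (2024), where the stickiness of the vertices is prescribed.

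One feature of the tourism model appears to have gone unexamined. Where there is no noise, there is nothing to distort. An agent who stays at $1$ is therefore immune to misspecification, although the adversary acts at full strength arbitrarily close to $1$. That uncertainty aversion favors riskless positions is a classical idea (Dow and Werlang, 1992). Here the riskless position is the state that the policy maker wants to prevent. Can fear of misspecification itself cause overtourism?

### 1.2 Aim and contribution

We show that it can. Throughout, the discount rate is positive and the agent is stronger than the adversary, in the sense of **Assumption 1**. The closed form of Yoshioka (2024) was derived under the same inequality.

The first contribution is the solution of the agent's game for every continuous utility. The refuge imposes a boundary condition on the HJB equation, and this condition forbids a whole interval of boundary drifts. The value and the stationary equilibria are stable when a small positive constant is added to the entropy weight.

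The boundary condition is of the flux-limited type introduced for first-order equations by Imbert and Monneau (2017). Imbert and Nguyen (2017) extended that theory to second-order coefficients that vanish at least quadratically at the boundary. Zhu (2026) treated a class in which, after a change of variable, they vanish faster than linearly. The Jacobi coefficient vanishes exactly linearly, so we give a direct proof. From the first two works we borrow the idea that a Neumann condition relaxes to an effective boundary condition.

The second contribution is an explicit description of the stationary equilibria for concave quadratic utilities. It shows that Proposition 1 of Yoshioka (2024) needs an additional hypothesis, which we identify exactly. It also reveals a phase in which a positive fraction of the agents rests at the boundary while the others follow a beta distribution. For increasing linear utilities and strictly increasing tariffs, we obtain the full phase diagram.

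The third contribution concerns the onset of overtourism for concave quadratic utilities at a fixed price. The stationary distribution jumps at the threshold, but for small noise the collapse just beyond it is slow. We find the exponent and the constant in its mean duration.

### 1.3 Organization of this paper

**Section 2** introduces the dynamics. **Section 3** defines the game and states the main results. **Section 4** applies them to the phase diagram and to the lifetime of sustainable tourism. **Section 5** concludes. The proofs are in the **Appendix**.

## 2. Jacobi processes

We write $D=(0,1)$, $\bar D=[0,1]$, and $\lambda(x)=\sigma^2x(1-x)/2$ with $\sigma>0$. The unit masses at $0$ and $1$ are denoted by $\Delta_0$ and $\Delta_1$.

### 2.1 Classical Jacobi process

For $0<a<r$, the equation $dX_t=(a-rX_t)dt+\sqrt{2\lambda(X_t)}\,dB_t$ defines a process in $\bar D$. Its stationary distribution is $\mathrm{Beta}(2a/\sigma^2,\,2(r-a)/\sigma^2)$, with mean $a/r$. Started in $D$, it stays in $D$ when both beta parameters are at least one (Chapter 6 in Alfonsi, 2015). Yoshioka (2024) calls this case sustainable tourism.

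### 2.2 Model uncertainty

Let $b>0$. With the agent's control $u$ and the distortion $w$ chosen by an adversary called nature, demand follows

$$dX_t=\big(u_t-bX_t+\sqrt{2\lambda(X_t)}\,w_t\big)dt+\sqrt{2\lambda(X_t)}\,dB_t. \tag{1}$$

A *play* is a weak solution of (1) in which $X$ is continuous and valued in $\bar D$. The processes $u$ and $w$ must be real-valued and progressively measurable, with $u^2+\lambda(X)w^2$ locally integrable in time almost surely.

A *benchmark play* has $w=0$. Given a benchmark play and a bounded progressively measurable $w$, Girsanov's theorem produces a play with the same $X$ and $u$ and with distortion $w$. Only finite-horizon expectations are needed, so it suffices to define the measure consistently on each finite horizon.

***Lemma 1*** *In every play, almost surely, $u_t=bX_t$ for almost every $t$ such that $X_t\in\{0,1\}$.*

Thus an agent spends time at an endpoint only by resting there, and nature has no effect during that time.

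## 3. Mean field game

### 3.1 Controlled system and objective function

Fix a discount rate $\delta>0$, a price $c>0$, a utility $f$, and an entropy weight $g$. The objective is

$$J=\int_0^\infty e^{-\delta t}\,\mathbb E\Big[f(X_t)-\frac c2u_t^2+\frac{g(X_t)}2w_t^2\Big]dt. \tag{2}$$

We admit only plays for which the last term has a finite integral, so that $J\in[-\infty,\infty)$. The value function is

$$V(x)=\sup_{\text{benchmark plays with }X_0=x}\ \ \inf_{w\text{ bounded}}J. \tag{3}$$

***Assumption 1*** *The utility $f$ is continuous on $\bar D$. The weight $g\in C^1(\bar D)$ is positive in $D$, and $\gamma=2\lambda/g$ extends to a function in $C^1(\bar D)$. The price satisfies $c>0$ and $c\gamma<1$ on $\bar D$.*

The weight of Yoshioka (2024) is

$$g(x)=\eta x(1-x),\qquad \eta>0, \tag{4}$$

where a smaller $\eta$ means stronger uncertainty aversion. In this case $\gamma=\sigma^2/\eta$, and the last condition reads $c\sigma^2<\eta$.

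### 3.2 Optimality system

Set

$$M(x)=\frac12\Big(\frac1c-\gamma(x)\Big),\qquad H(x,p)=M(x)p^2-bxp+f(x),$$

$$K(x)=f(x)-\frac{cb^2x^2}2,\qquad s=\sqrt{c\gamma(1)}<1,\qquad \kappa=bs.$$

Resting at an endpoint $i$ earns $K(i)$ per unit time. The HJB equation and the associated worst-case drift are

$$\delta\Phi=\lambda\Phi''+H(x,\Phi')\quad\text{in }D,\qquad v=2M\Phi'-bx. \tag{5}$$

***Lemma 2*** *If $\Phi\in C^1(\bar D)\cap C^2(D)$ solves (5), then $\lambda\Phi''\to0$ at both endpoints, and*

$$\delta\Phi(0)-K(0)=\frac{v(0)^2}{4M(0)},\qquad \delta\Phi(1)-K(1)=\frac{v(1)^2-\kappa^2}{4M(1)}. \tag{6}$$

The constant control $u=b$ gives $\delta V(1)\ge K(1)$. By (6), a solution with $|v(1)|<\kappa$ cannot be the value function, even if it is smooth and its drift points inward. The correct boundary condition turns out to be

$$v(0)\ge0,\qquad v(1)\in(-\infty,-\kappa]\cup\{\kappa\}. \tag{7}$$

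Given a solution of (5) and (7), define

$$u^*=\frac{\Phi'}c\ \text{ on }[0,1),\qquad u^*(1)=\min\Big\{b,\frac{\Phi'(1)}c\Big\},\qquad w^*=-\frac{\sqrt{2\lambda}}{g}\,\Phi'\ \text{ in }D,$$

and put $\omega(x)=\exp\int_{1/2}^x(v/\lambda)\,dy$.

A probability measure $\mu$ on $\bar D$ is a *stationary response* at price $c$ if some play has the following properties:

- $X_t$ has law $\mu$ for all $t$.
- $(u_t,w_t)=(u^*,w^*)(X_t)$ when $X_t\in D$, and $w_t=0$ otherwise.
- $J=\int V\,d\mu$.

A *tariff* is a continuous function $c(m)$ on $\bar D$ whose values satisfy **Assumption 1**, except that we allow $c(0)=0$. An *equilibrium* is a measure with mean $m$ that is a stationary response at the price $c(m)>0$. As in Yoshioka (2024), the mean is computed under the worst-case dynamics.

***Proposition 1*** *Under **Assumption 1**, problem (5), (7) has exactly one solution $\Phi\in C^1(\bar D)\cap C^2(D)$, and $V=\Phi$. More precisely:*

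*(a) From every $x\in\bar D$ there is a benchmark play with $u_t=u^*(X_t)$. Every play from $x$ with $u_t=u^*(X_t)$ satisfies $J\ge\Phi(x)$.*

*(b) For every $\varepsilon>0$ there is a bounded Borel function $\hat w$, vanishing near both endpoints, such that every play from any $x$ with $w_t=\hat w(X_t)$ satisfies $J\le\Phi(x)+\varepsilon$.*

Both guarantees hold against all plays. Hence the value is unchanged if nature announces a feedback first, or if nature may use unbounded distortions.

***Proposition 2*** *Let **Assumption 1** hold.*

*(a) Stationary responses exist. They are exactly the probability measures*

$$\mu=\rho_0\Delta_0+\rho_1\Delta_1+C\,\frac{\omega(x)}{\lambda(x)}\,dx,\qquad \rho_0,\rho_1,C\ge0, \tag{8}$$

*such that $\rho_0=0$ unless $v(0)=0$, and $\rho_1=0$ unless $|v(1)|=\kappa$.*

*(b) Let $c_n\to c$ and $g_n=g+\varepsilon_n$, where $0\le\varepsilon_n\to0$. The corresponding value functions converge uniformly to $\Phi$. Every weak limit of corresponding stationary responses is a stationary response for $(c,g)$.*

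*(c) For a tariff with $c(0)>0$, an equilibrium exists for each weight $g+\varepsilon$ with $\varepsilon\ge0$. Every weak limit of these equilibria as $\varepsilon\to0$ is an equilibrium for $g$.*

For $\varepsilon>0$, the weight $g+\varepsilon$ is strictly positive and has $\kappa=0$, so (7) is the usual requirement that the drift not point outward. Parts (b) and (c) show that these regular games select the solution described here.

***Remark 1*** Decreasing $g$ cannot increase $V$ and does not change $K$. Hence, if $\Delta_1$ is a stationary response for $g$, it is one for every smaller weight satisfying **Assumption 1**. Within this range, more uncertainty aversion never removes the overtourism equilibrium, whatever the utility.

***Remark 2*** The gap also appears in the undistorted dynamics. Their limiting drift at $1$ is $\Phi'(1)/c-b$. By (7), it is either at most $-bs/(1+s)$ or equal to $bs/(1-s)$.

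### 3.3 Closed-form solution

From now on we use the weight (4), assume $c\sigma^2<\eta$, and take $f(x)=Qx-Px^2/2$ with $P\ge0$ and $Q\in\mathbb R$. Then $M$ is constant and $s=\sigma\sqrt{c/\eta}$. With $h=(\sigma^2+\delta)/2$, set

$$r=\sqrt{(b+h)^2+2MP}-h,\qquad A=\frac{b-r}{2M},\qquad E=\frac{Q+\sigma^2A/2}{\delta+r},\qquad a=2ME.$$

Yoshioka (2024) found that $\Phi_{\rm cf}=Ax^2/2+Ex+ME^2/\delta$ solves (5), with drift $a-rx$. Note that $r\ge b>\kappa>0$.

***Proposition 3*** *In this setting the following statements hold.*

*(a) $V=\Phi_{\rm cf}$ if and only if $0\le a\le r-\kappa$ or $a=r+\kappa$. If $|r-a|<\kappa$, then $V>\Phi_{\rm cf}$ on $(0,1]$.*

*(b) With $\nu=\mathrm{Beta}(2a/\sigma^2,\,2(r-a)/\sigma^2)$, the stationary responses are as follows.*

| Condition | Stationary responses |
|---|---|
| $a\le0$ | $\Delta_0$ |
| $0<a<r-\kappa$ | $\nu$ |
| $a=r-\kappa$ | $\rho\Delta_1+(1-\rho)\nu$ for all $\rho\in[0,1]$ |
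| $a>r-\kappa$ | $\Delta_1$ |

*(c) Given a tariff, evaluate $a$, $r$, $\kappa$, and $\nu$ at the price $c(m)$. A number $m\in D$ is the mean of an equilibrium if and only if*

$$a=\min\{rm,\ r-\kappa\}. \tag{9}$$

*That equilibrium is $\rho\Delta_1+(1-\rho)\nu$ with $\rho=\max\{0,\,1-r(1-m)/\kappa\}$. The measure $\Delta_1$ is an equilibrium if and only if $a\ge r-\kappa$ at $m=1$. When $c(0)>0$, the measure $\Delta_0$ is an equilibrium if and only if $a\le0$ at $m=0$.*

Equation (9) replaces the consistency equation $a=rm$ of Yoshioka (2024). Proposition 1 of that paper identifies $\Phi_{\rm cf}$ with the value function at a root $m^*\in D$ of $a=rm$. By part (a), this identification is valid exactly when

$$r(1-m^*)\ge b\sigma\sqrt{c(m^*)/\eta}. \tag{10}$$

The discrepancy arises in passing from equation (23) to equation (28) there. The minimization over $w$ gives the stated expression in $D$, but it gives zero at the endpoints. The failure at $x=1$ uses only the constant control $u=b$, so it does not depend on our use of weak solutions.

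At a fixed price, the mean demand jumps from $1-\kappa/r$ to $1$ as $Q$ crosses the threshold. A tariff can hold the price exactly at the threshold. Agents at $1$ are then indifferent between resting and leaving, and the size of the atom adjusts so that the tariff produces this price.

## 4. Applications

### 4.1 Phase diagram for linear utility

***Proposition 4*** *Let $P=0$ and $Q>0$. Let the tariff be strictly increasing, with $c(1)\sigma^2<\eta$. Put $s(m)=\sigma\sqrt{c(m)/\eta}$, let $m_1\in D$ be the unique root of $m+s(m)=1$, and set*

$$q=\frac{Q}{b(\delta+b)},\qquad q_1=\frac{c(m_1)}{1+s(m_1)},\qquad q_2=\frac{c(1)}{1+s(1)}.$$

*Then $q_1<q_2$, and there is exactly one equilibrium. Writing $m$ for its mean and $s=s(m)$, we have three regimes.*

*(a) If $q\le q_1$, it is a beta distribution, and $mc(m)/(1-s^2)=q$.*

*(b) If $q_1<q<q_2$, then $c(m)/(1+s)=q$, and the equilibrium is*

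$$\rho\Delta_1+(1-\rho)\,\mathrm{Beta}\Big(\frac{2b(1-s)}{\sigma^2},\frac{2bs}{\sigma^2}\Big),\qquad \rho=1-\frac{1-m}{s}\in(0,1).$$

*(c) If $q\ge q_2$, it is $\Delta_1$.*

*As $\eta$ decreases, both thresholds strictly decrease. Within regime (a), $m$ strictly decreases. Within regime (b), both $m$ and $\rho$ strictly increase.*

Uncertainty aversion therefore restrains demand only until the atom forms, and raises it afterward. The closed form places the overtourism threshold at $c(1)/(1-s(1)^2)$ (equation (69) in Yoshioka, 2024). That value exceeds $q_2$ by the factor $1/(1-s(1))$ and moves in the opposite direction when $\eta$ changes.

### 4.2 Lifetime of sustainable tourism

Fix the price and $P\ge0$ as in **Section 3.3**, and choose $Q$ so that $a=r-\kappa+\varepsilon$ with $\varepsilon>0$. Let $\tau$ be the hitting time of $1$ for the worst-case dynamics $dX_t=v(X_t)dt+\sqrt{2\lambda(X_t)}\,dB_t$. The parameters of the beta distribution at the threshold are

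$$\alpha=\frac{2(r-\kappa)}{\sigma^2},\qquad \beta=\frac{2\kappa}{\sigma^2}=\frac{2b}{\sigma}\sqrt{\frac c\eta}.$$

***Proposition 5*** *Fix $X_0=x\in[0,1)$. Then $\mathbb E\tau<\infty$ for every $\varepsilon>0$. If $\beta<1$, then $\mathbb E\tau$ stays bounded as $\varepsilon\downarrow0$. If $\beta>1$, then*

$$\mathbb E\tau\sim\frac{I\,\mathrm{Be}(\alpha,\beta)}{\kappa}\Big(\frac{2\delta I}{\varepsilon}\Big)^{\beta-1}\quad\text{as }\varepsilon\downarrow0,\qquad I=\frac{\pi/\beta}{\sin(\pi/\beta)}, \tag{11}$$

*where $\mathrm{Be}$ is the beta function.*

For $\beta>1$, the proof shows that the drift changes from about $-\kappa$ to $\kappa$ in a boundary layer of width proportional to $\varepsilon$. Away from this layer it is close to the closed-form drift. Behavior at moderate demand thus gives little sign that the threshold has been crossed.

### 4.3 Results and discussion

We use the nominal values $b=\delta=0.1$, $\sigma=0.2$, and $\eta=1$ of Yoshioka (2024). The nominal example of that paper, with $c(m)=10m$, $P=0.4$, and $Q=0.25$, satisfies (10): the two sides are approximately $0.125$ and $0.044$. The following examples behave differently.

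**Linear utility.** Take $c(m)=10m$ and $P=0$. The atom appears at $Q\approx0.073$ and contains all agents from $Q\approx0.123$. The closed form predicts sustainable tourism up to $Q\approx0.188$, and complete overtourism only from $Q=1/3$.

At $Q=0.1125$, **Proposition 4** gives $m=0.9$ and $s=0.6$, so the unique equilibrium is

$$\tfrac56\,\Delta_1+\tfrac16\,\mathrm{Beta}(2,3). \tag{12}$$

In the limit $\eta\to\infty$ of no uncertainty, the same utility gives an atomless equilibrium with mean $0.75$. The closed form predicts that passing to $\eta=1$ lowers the mean to about $0.646$. In fact, five sixths of the agents move to the overtourism state. The positive tariff $\max\{10m,1+m\}$ has the same unique equilibrium (12). By **Proposition 2**, its equilibria for the weights $g+\varepsilon$ converge to (12).

**Utility with an interior maximum.** Take the constant price $c=9$ and $P=1.125$. Then $r=0.26$ and $\kappa=0.06$, and the threshold $a=0.2$ is reached at $Q=1.0575$. For $1.0575<Q<1.125$, the utility peaks inside $D$ and $0.046<r-a<0.06$. The closed form classifies all these cases as sustainable, but the only equilibrium is $\Delta_1$. Here $\beta=3$, so the mean lifetime grows like $(Q-1.0575)^{-2}$ near the threshold.

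## 5. Conclusions

The overtourism state of the Jacobi model shelters agents from misspecification. For the weight (4) with $c\sigma^2<\eta$, this creates a gap in the possible boundary drifts for every continuous utility. For concave quadratic utilities, the gap makes the onset of overtourism discontinuous at a fixed price, and a tariff can turn the jump into a phase with a boundary atom. For increasing linear utilities and strictly increasing tariffs, stronger uncertainty aversion brings overtourism on sooner.

We have not treated the case $c\sigma^2\ge\eta$, the ergodic problem $\delta=0$, or the borderline $\beta=1$ in **Proposition 5**. Whether time-dependent equilibria converge to the mixed stationary ones is also left open.

## Appendix

The letter $C$ denotes constants that may change from line to line.

### Proof of Lemma 1

Let $Y=1-X$, and let $L^y_T$ be its local time, chosen right-continuous in $y$ (Chapter VI in Revuz and Yor, 1999). The occupation formula gives

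$$\int_0^1\frac{L_T^y}{y}\,dy=\int_0^T\mathbf 1_{\{Y_t>0\}}\frac{d\langle Y\rangle_t}{Y_t}\le\sigma^2T.$$

Hence $L_T^0=0$. Since $Y=Y^+$, Tanaka's formula yields $\int_0^T\mathbf 1_{\{Y_t=0\}}dY_t=0$. This says that $\int_0^T\mathbf 1_{\{X_t=1\}}(b-u_t)\,dt=0$ for all $T$. The same argument with $Y=X$ treats the other endpoint. □

### Proof of Lemma 2

By (5), $\lambda\Phi''$ has a finite limit at each endpoint. The limit is zero because $\Phi'$ is bounded and $1/\lambda$ is not integrable. Thus $\delta\Phi(i)=H(i,\Phi'(i))$ for $i=0,1$. Completing the square and using $b^2(1-2cM(1))=\kappa^2$ gives (6). □

### A verification identity

Let $\mathcal C$ be the class of $\Psi\in C^1(\bar D)\cap C^2(D)$ such that $\lambda\Psi''\to0$ at both endpoints. Itô's formula holds for $\Psi\in\mathcal C$, with $\lambda\Psi''$ set to zero at the endpoints. To see this, apply it to $\Psi_n(x)=\Psi(x_n)$, where $x_n=1/n+(1-2/n)x$. Since $\lambda(x)\le\lambda(x_n)$, the functions $\lambda\Psi_n''$ converge boundedly and pointwise to $\lambda\Psi''$. Also $\Psi_n\to\Psi$ in $C^1(\bar D)$.

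Consequently, every play with $J>-\infty$ satisfies

$$J=\mathbb E\Psi(X_0)+\int_0^\infty e^{-\delta t}\,\mathbb E\,\Gamma_\Psi(X_t,u_t,w_t)\,dt, \tag{13}$$

where

$$\Gamma_\Psi=\lambda\Psi''-\delta\Psi+(u-bx+\sqrt{2\lambda}\,w)\Psi'+f-\frac c2u^2+\frac g2w^2.$$

All terms are integrable because $2\lambda w^2=\gamma gw^2$. In $D$,

$$\Gamma_\Psi=\lambda\Psi''-\delta\Psi+H(x,\Psi')-\frac c2\Big(u-\frac{\Psi'}c\Big)^2+\frac g2\Big(w+\frac{\sqrt{2\lambda}\,\Psi'}g\Big)^2. \tag{14}$$

At an endpoint, **Lemma 1** allows us to take $u=bx$, and then

$$\Gamma_\Psi=K-\delta\Psi+gw^2/2. \tag{15}$$

### Proof of Proposition 1

**Step 1: Approximation.** We use the following classical theorem (Chapter II in De Coster and Habets, 2006). Consider $y''=F(x,y,y')$ on a compact interval with Neumann data. Suppose that $F$ is continuous and grows at most quadratically in $y'$, uniformly for bounded $y$. If there are $C^2$ lower and upper solutions $y_-\le y_+$, then there is a solution between them.

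Choose $\chi\in C^2(\bar D)$ with $2M\chi'-bx=\kappa x$. On $D_n=[1/n,1-1/n]$, consider (5) with $\Phi_n'=\chi'$ at both ends. For a large $C$ independent of $n$, the functions $\chi-C$ and $\chi+C$ are lower and upper solutions. We obtain uniformly bounded solutions $\Phi_n$. Their drifts $v_n=2M\Phi_n'-bx$ satisfy

$$2\lambda v_n'=R_n-v_n^2,\qquad R_n=4M(\delta\Phi_n-f)+b^2x^2+2\lambda(2M'\Phi_n'-b), \tag{16}$$

with $v_n(1/n)=\kappa/n$ and $v_n(1-1/n)=\kappa(1-1/n)$.

At an interior extremum of $v_n$ we have $v_n^2=R_n\le C(1+|v_n|)$. Hence the $v_n$ are uniformly bounded. Along a subsequence, $\Phi_n$ converges in $C^2_{\rm loc}(D)$ to a Lipschitz solution $\Phi$ of (5). Its drift satisfies $2\lambda v'=R-v^2$, where $R$ extends continuously to $\bar D$ and $\sup_{D_n}|R_n-R|\to0$.

**Step 2: The boundary condition.** Let $\zeta^2\ne R(1)$. Near $1$, the derivative $v'$ has one strict sign at all points where $v=\zeta$, so this level is crossed at most once there. Hence the bounded function $v$ has a limit at $1$, and likewise at $0$. Thus $\Phi\in C^1(\bar D)$. By **Lemma 2**, $\lambda v'\to0$, so $R(i)=v(i)^2$ for $i=0,1$.

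We exclude the three ways in which (7) could fail. In each case, $x_1$ is fixed close to the relevant endpoint and $n$ is large.

- Suppose $|v(1)|<\zeta<\kappa$. Then $v_n(x_1)<\zeta$, and $R_n<\zeta^2$ on $[x_1,1-1/n]$. By (16), $v_n$ cannot reach $\zeta$ from below. This contradicts $v_n(1-1/n)\to\kappa$.
- Suppose $\kappa<\zeta<v(1)$. Then $v_n(x_1)>\zeta$, and $R_n>\zeta^2$ on $[x_1,1-1/n]$. Now $v_n$ cannot reach $\zeta$ from above, which gives the same contradiction.
- Suppose $v(0)<\zeta<0$. Then $v_n(1/n)>\zeta$, and $R_n>\zeta^2$ on $[1/n,x_1]$. Hence $v_n(x_1)>\zeta$, which contradicts $v(x_1)<\zeta$.

This proves existence. In the remaining steps, $\Phi$ is any solution of (5), (7) in $C^1(\bar D)\cap C^2(D)$. By **Lemma 2**, $\Phi\in\mathcal C$ and $\delta\Phi\ge K$ at both endpoints.

**Step 3: The agent's guarantee.** Extend the drift $\Phi'/c-bx$ by constants outside $\bar D$, and extend $\sqrt{2\lambda}$ by zero. These coefficients are bounded and continuous, so a weak solution exists. It cannot go below $0$, where the noise vanishes and the drift is nonnegative. If $\Phi'(1)\le cb$, it cannot go above $1$ either. If $\Phi'(1)>cb$, stop it at its first visit to $1$. In both cases we obtain a benchmark play with $u_t=u^*(X_t)$.

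Now take any play with $u_t=u^*(X_t)$. By (14), $\Gamma_\Phi\ge0$ in $D$. By **Lemma 1**, positive time at $0$ requires $u^*(0)=0$, that is, $v(0)=0$. Positive time at $1$ requires $\Phi'(1)\ge cb$, that is, $v(1)\ge-bs^2$. Since $\kappa=bs$ and $0\le s<1$, condition (7) then forces $v(1)=\kappa$.

In both cases, (6) gives $\delta\Phi=K$ at that endpoint, so $\Gamma_\Phi\ge0$ there by (15). Identity (13) proves (a).

**Step 4: Nature's guarantee.** Since $1/\lambda$ is not integrable at either endpoint, there are cutoffs $\theta_k\in C_c^\infty(D)$ with

$$0\le\theta_k\le1,\qquad \theta_k=1\text{ on }D_k,\qquad |\lambda\theta_k'|\le1/k.$$

Let $S_k$ be the support of $\theta_k$. Define $\Psi_k\in C^2(\bar D)$ by

$$\Psi_k'=\theta_k\Phi'+(1-\theta_k)\,cbx,\qquad \Psi_k(1/2)=\Phi(1/2).$$

Then $|\Psi_k-\Phi|\le C/k$ and $|\lambda\Psi_k''-\theta_k\lambda\Phi''|\le C/k$. Set

$$L_k=\lambda\Psi_k''-\delta\Psi_k+\begin{cases}H(x,\Psi_k')&\text{on }S_k,\\ K&\text{on }\bar D\setminus S_k.\end{cases}$$

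The function $H$ is convex in $p$, and $H(x,cbx)\le K(x)$ because $M\le1/(2c)$. Therefore $H(x,\Psi_k')\le\theta_kH(x,\Phi')+(1-\theta_k)K$. With (5), this gives

$$L_k\le-(1-\theta_k)(\delta\Phi-K)+C/k\quad\text{on }\bar D. \tag{17}$$

Since $\delta\Phi-K$ is continuous and nonnegative at the endpoints, $\limsup_k\sup_{\bar D}L_k\le0$.

Let $\hat w_k=-\sqrt{2\lambda}\,\Psi_k'/g$ on $S_k$, and let $\hat w_k=0$ elsewhere. On $S_k$, (14) gives $\sup_u\Gamma_{\Psi_k}(x,u,\hat w_k)=L_k$. Off $S_k$, direct substitution gives $\Gamma_{\Psi_k}(x,u,0)=L_k-c(u-bx)^2/2$, so the same equality holds. Identity (13) proves (b) for large $k$.

Parts (a) and (b) give $V=\Phi$, which also proves uniqueness. □

### Proof of Proposition 2

**(a)** Consider a play with the first two properties of a stationary response. Itô's formula gives

$$\int(v\varphi+\lambda\varphi')\,d\mu=0\qquad\text{for all }\varphi\in C_c^\infty(D). \tag{18}$$

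Thus $(\lambda\mu)'=v\mu$ in distributions on $D$, so $\mu$ has the form (8). By (13)–(15),

$$J=\int\Phi\,d\mu-\frac1\delta\sum_{i=0,1}\rho_i\big(\delta\Phi(i)-K(i)\big).$$

By (6) and (7), the third property is equivalent to the stated restrictions on $\rho_0$ and $\rho_1$.

Conversely, every probability measure (8) is realized by a play with the first two properties. Constant paths realize the atoms, and plays can be mixed by an initial randomization. It remains to realize the density when $\omega/\lambda$ is integrable.

In that case $v(1)\le0$, since otherwise $\omega\to\infty$ at $1$. Also $\omega'=v\omega/\lambda$ is integrable, so $\omega$ has limits at the endpoints, and these limits must be zero. For $\phi\in C^2(\bar D)$ we obtain

$$\int_0^1(\lambda\phi''+v\phi')\frac\omega\lambda\,dx=[\omega\phi']_0^1=0.$$

We use Echeverría's theorem (Theorem 4.9.17 in Ethier and Kurtz, 1986). Suppose that an operator on $C(\bar D)$ satisfies the positive maximum principle and has a dense algebra as its domain. Then every probability measure annihilating its range is the marginal of a stationary solution of its martingale problem. The hypotheses hold for $\phi\mapsto\lambda\phi''+v\phi'$ because $v(0)\ge0\ge v(1)$. The resulting diffusion spends no time at the endpoints, and $g(w^*)^2=\gamma(\Phi')^2$ is bounded. It is therefore the required play.

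Finally, a response exists. If $v(0)=0$, take $\Delta_0$. If $v(1)=\kappa$, take $\Delta_1$. Otherwise $v(0)>0>v(1)$, and $\omega/\lambda$ is integrable.

**(b)** Here an index $n$ refers to the game $(c_n,g_n)$, which satisfies **Assumption 1** for large $n$. Since $u^*$ is bounded and $g_n\ge g$, **Proposition 1**(a) gives $\Phi_n\ge\Phi-o(1)$ uniformly. For fixed $k$, we have $\sup_u\Gamma^n_{\Psi_k}(x,u,\hat w_k)\to L_k$ uniformly in $x$. Thus $\Phi_n\le\Psi_k+\delta^{-1}\sup L_k+o(1)$. Letting $k\to\infty$ proves uniform convergence.

The Hamiltonians $H_n$ are uniformly bounded below, so (5) gives $\lambda\Phi_n''\le C$. The $\Phi_n$ are therefore uniformly semiconcave on compact subintervals of $D$. As their limit is $C^1$, it follows that $\Phi_n'\to\Phi'$ and $v_n\to v$ locally uniformly. If responses $\mu_n$ converge weakly to $\mu$, then (18) passes to the limit, so $\mu$ has the form (8).

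To check the atoms, apply (13) with $\Psi_k$ to the play associated with $\mu_n$. Along this play, (14) gives in $D$

$$\Gamma^n_{\Psi_k}=\lambda\Psi_k''-\delta\Psi_k+H_n(x,\Psi_k')-M_n(\Phi_n'-\Psi_k')^2.$$

On $S_k$ we have $M_n\to M$ uniformly. Off $S_k$ we have $\Psi_k'=cbx$ and $H_n(x,cbx)\le K+o(1)$, because $M_n\le1/(2c_n)$. Together with (15), this shows that $\Gamma^n_{\Psi_k}\le L_k+o(1)$ uniformly on $\bar D$. By (17),

$$\delta\int(\Phi_n-\Psi_k)\,d\mu_n\le-\int(1-\theta_k)(\delta\Phi-K)\,d\mu_n+\frac Ck+o(1).$$

Letting $n\to\infty$ and then $k\to\infty$ gives $\sum_i\rho_i(\delta\Phi(i)-K(i))\le0$. Each term is nonnegative and hence zero. By (a), $\mu$ is a stationary response.

**(c)** Assign to each $m\in\bar D$ the set of means of the stationary responses at price $c(m)$. These sets are nonempty and convex by (a). The graph is closed by (b) and weak compactness. Kakutani's theorem gives an equilibrium, and the same argument applies to $g+\varepsilon$. The last assertion is (b) with $c_n=c(m_n)$. □

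### Proof of Proposition 3

The drift $\ell=a-rx$ satisfies (7) exactly when $0\le a\le r-\kappa$ or $a=r+\kappa$. With **Proposition 1**, this proves the first assertion of (a). With **Proposition 2**(a), it proves (b) for $0\le a\le r-\kappa$.

For the other cases, put $d=v-\ell$ and $\Theta=4M\delta(\Phi-\Phi_{\rm cf})$. Subtracting the two HJB equations gives

$$2\lambda d'+2\ell d+d^2=\Theta,\qquad \Theta'=2\delta d. \tag{19}$$

All these functions are smooth in $D$. Differentiation gives $(\lambda d')'+vd'=(\delta+r)d$. Hence $W=\omega\lambda dd'$ satisfies

$$W'=\omega\big(\lambda(d')^2+(\delta+r)d^2\big)\ge0. \tag{20}$$

By **Lemma 2**, $\lambda d'\to0$ at the endpoints. Thus $W\to0$ at any endpoint where $v$ points strictly inward.

We also use monotonicity in $Q$. The coefficient $a$ is a strictly increasing affine function of $Q$, while $r$ and $\kappa$ do not depend on $Q$. By (3), $V(0)$ is nondecreasing in $Q$ and $\delta V(1)-f(1)$ is nonincreasing in $Q$. By (6), $v(0)$ is nondecreasing and $|v(1)|$ is nonincreasing.

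**The case $a>r-\kappa$.** Comparison with $a=r-\kappa$ gives $v(0)\ge r-\kappa>0$, so $W(0+)=0$. If $v(1)\le-\kappa$, then also $W(1-)=0$, and (20) forces $d\equiv0$. This contradicts $\ell(1)>-\kappa$. Hence $v(1)=\kappa$, the function $\omega/\lambda$ is not integrable, and $\Delta_1$ is the only response.

Moreover $W\ge0$, so $d^2$ is nondecreasing. If also $a<r+\kappa$, then $d(1)>0$. It follows that

$$d\ge0,\qquad d'\ge0,\qquad \Theta\ge\Theta(0)=2a\,d(0)+d(0)^2\ge0. \tag{21}$$

If $\Theta(x_0)=0$ for some $x_0>0$, then $\Theta=d=0$ on $[0,x_0]$. Uniqueness for the ordinary differential system (19) would give $d\equiv0$, a contradiction. This completes (a).

**The case $a<0$.** Comparison with $a=0$ gives $v(0)=0$ and $|v(1)|\ge r>\kappa$. By (7), $v(1)\le-r$. Hence $W(1-)=0$ and $W\le0$, so $|d|\le|d(0)|=-a$. It follows that $v\le-rx$. Thus $\omega$ is decreasing, $\omega/\lambda$ is not integrable at $0$, and $\Delta_0$ is the only response. This completes (b).

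For (c), the distribution $\nu$ has mean $a/r$. When $a=r-\kappa$, the mixture with atom $\rho$ has mean $1-(1-\rho)\kappa/r$. Equating the means in the table with $m$ gives all the assertions. □

### Proof of Proposition 4

For $P=0$ we have $r=b$, $\kappa=bs$, and $a=bq(1-s^2)/c>0$. In particular, $\Delta_0$ is not an equilibrium. Equation (9) becomes

$$q=\Lambda(m):=\min\Big\{\frac{mc(m)}{1-s(m)^2},\ \frac{c(m)}{1+s(m)}\Big\}.$$

Both entries are continuous and strictly increasing in $m$, and the first is the minimum exactly when $m\le m_1$. We have $\Lambda(0+)=0$, $\Lambda(m_1)=q_1$, and $\Lambda(1)=q_2$. Also $\Delta_1$ is an equilibrium exactly when $q\ge q_2$. **Proposition 3**(c) now gives uniqueness and the three regimes.

Decreasing $\eta$ strictly increases the first entry and strictly decreases the second. This gives the stated behavior of $m$ and $q_2$. It also decreases $m_1$, and hence $q_1=c(m_1)/(2-m_1)$. In regime (b), both $m$ and $s$ increase, so $\rho$ increases. □

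### Proof of Proposition 5

**Step 1: A formula for the mean.** By the proof of **Proposition 3**, $v(0)>0$ and $v(1)=\kappa$. Set

$$F(x)=\frac1{\omega(x)}\int_0^x\frac\omega\lambda\,dy,\qquad\text{so that}\qquad \lambda F'=1-vF.$$

L'Hôpital's rule gives $F\to1/v$ at both endpoints. Hence $U(x)=\int_x^1F\,dy$ belongs to $\mathcal C$ and satisfies $\lambda U''+vU'=-1$ on $\bar D$. Itô's formula gives $\mathbb E(\tau\wedge t)=U(x)-\mathbb EU(X_{\tau\wedge t})$. Therefore $\tau$ is integrable and $\mathbb E\tau=U(x)$.

From now on $\varepsilon$ is small, so (21) holds. Put $\alpha_\varepsilon=\alpha+2\varepsilon/\sigma^2$ and $\beta_\varepsilon=\beta-2\varepsilon/\sigma^2$. Rescaling $\omega$ does not change $F$, so we may write

$$\omega=x^{\alpha_\varepsilon}(1-x)^{\beta_\varepsilon}G,\qquad G(x)=\exp\int_{1/2}^x\frac{d(y)}{\lambda(y)}\,dy.$$

Since $G$ is nondecreasing,

$$F(x)\le\frac{2}{\sigma^2x^{\alpha_\varepsilon}(1-x)^{\beta_\varepsilon}}\int_0^xy^{\alpha_\varepsilon-1}(1-y)^{\beta_\varepsilon-1}dy\le C(1-x)^{-\beta}, \tag{22}$$

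with $C$ independent of $\varepsilon$. This proves the assertion for $\beta<1$. Assume $\beta>1$ below.

**Step 2: The shape of the layer.** We have $d(1)=2\kappa-\varepsilon$ and $\Theta(1)=2\kappa\varepsilon-\varepsilon^2$. By (19) and (21),

$$0\le\Theta\le2\kappa\varepsilon,\qquad \int_0^1d(x)\,dx\le\frac{\kappa\varepsilon}\delta.$$

Since $d$ is nonnegative and nondecreasing, $d\to0$ locally uniformly on $[0,1)$. Choose $y_\varepsilon\in D$ with $d(1-y_\varepsilon)=\kappa$. The integral bound gives $y_\varepsilon\le\varepsilon/\delta$.

Define $\psi_\varepsilon(z)=d(1-y_\varepsilon z)/(2\kappa)$ for $0<z<1/y_\varepsilon$. By (19), locally uniformly in $z>0$,

$$(1-y_\varepsilon z)\,z\psi_\varepsilon'=-\beta\psi_\varepsilon(1-\psi_\varepsilon)+o(1),\qquad \psi_\varepsilon(1)=\tfrac12.$$

Continuous dependence for this equation gives $\psi_\varepsilon(z)\to1/(1+z^\beta)$ locally uniformly.

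**Step 3: The width of the layer.** Fix $\beta'\in(1,\beta)$. Recall that

$$-2\ell-d=\sigma^2\beta-2\varepsilon-2r(1-x)-d.$$

By Step 2 and the monotonicity of $d$, we can choose $z_0$ large and $y_0$ small so that this quantity is at least $\sigma^2\beta'$ whenever $z_0y_\varepsilon\le1-x\le y_0$ and $\varepsilon$ is small. On this range, (19) and (21) give $(1-x)d'\ge\beta'd$. Thus $(1-x)^{\beta'}d$ is nondecreasing there. Using the monotonicity of $d$ for $1-x>y_0$, we obtain

$$\psi_\varepsilon(z)\le\min\{1,Cz^{-\beta'}\}\quad\text{for }0<z<1/y_\varepsilon. \tag{23}$$

In particular, $d(0)$ and $\Theta(0)$ are $O(y_\varepsilon^{\beta'})$. Since $\int_0^\infty(1+z^\beta)^{-1}dz=I$, dominated convergence gives

$$2\kappa\varepsilon-\varepsilon^2=\Theta(0)+4\delta\kappa y_\varepsilon\int_0^{1/y_\varepsilon}\psi_\varepsilon\,dz=4\delta\kappa Iy_\varepsilon(1+o(1)).$$

Hence $y_\varepsilon\sim\varepsilon/(2\delta I)$, and in particular $y_\varepsilon^{\beta_\varepsilon-\beta}\to1$.

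**Step 4: The mean lifetime.** For fixed $z>0$, Step 2 and (23) give

$$G(1-y_\varepsilon z)=\exp\Big(2\beta\int_z^{1/(2y_\varepsilon)}\frac{\psi_\varepsilon(\zeta)\,d\zeta}{\zeta(1-y_\varepsilon\zeta)}\Big)\longrightarrow(1+z^{-\beta})^2.$$

Thus $G$ is uniformly bounded on $(0,1-y_\varepsilon z]$. It also tends to $1$ pointwise in $D$. Consequently $\int_0^{1-y_\varepsilon z}(\omega/\lambda)\,dy\to2\,\mathrm{Be}(\alpha,\beta)/\sigma^2$, and

$$y_\varepsilon^\beta F(1-y_\varepsilon z)\longrightarrow\frac{2\,\mathrm{Be}(\alpha,\beta)}{\sigma^2}\,\frac{z^\beta}{(1+z^\beta)^2}. \tag{24}$$

For $z\ge1/2$, the left-hand side is at most $Cz^{-\beta}$ by (22). For $z\le1/2$, we have $v\ge-\kappa+2\kappa\psi_\varepsilon(1/2)\ge v_0$, with $v_0>0$ independent of small $\varepsilon$. The equation $\lambda F'=1-vF$ then gives

$$F(1-y_\varepsilon z)\le\max\{1/v_0,\ F(1-y_\varepsilon/2)\}\le Cy_\varepsilon^{-\beta}.$$

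We may therefore integrate (24) by dominated convergence. Integration by parts gives $\int_0^\infty z^\beta(1+z^\beta)^{-2}dz=I/\beta$, so

$$\mathbb E\tau=y_\varepsilon^{1-\beta}\int_0^{(1-x)/y_\varepsilon}y_\varepsilon^\beta F(1-y_\varepsilon z)\,dz\sim\frac{2I\,\mathrm{Be}(\alpha,\beta)}{\sigma^2\beta}\,y_\varepsilon^{1-\beta}.$$

Since $\sigma^2\beta=2\kappa$, Step 3 yields (11). □
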